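# OPTIMAL ORACLE COMPLEXITY OF EQUILIBRIUM PROBLEMS AND BANG-BANG CONTROL PROBLEMS UNDER A LIPSCHITZ-TYPE CONDITION IN A NEGATIVE SOBOLEV NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many oracle calls a deterministic method needs to solve an equilibrium problem or a convex minimization problem on the box $|u|\le1$ in $L^2((0,1)^d)$. The Lipschitz-type or smoothness condition is assumed to hold in $H^{-s}$ with $s>d/2$. Put $\alpha=1+2s/d$. After $n$ calls, the best possible error has order $n^{-\alpha}$ for monotone equilibrium problems and $n^{-\alpha-1}$ for convex costs. Under quadratic growth in $L^1$ with a large condition number $\kappa$, a small $L^1$ error $\varepsilon$ costs on the order of $\kappa^{1/\alpha}\log(1/\varepsilon)$ and $\kappa^{1/(\alpha+1)}\log(1/\varepsilon)$ calls, respectively. Growth of every higher order is also settled. Linear control systems with a Lipschitz control matrix and a smooth convex state cost belong to the case $\alpha=3$. There the classical factors $\kappa$ and $\kappa^{1/2}$ become $\kappa^{1/3}$ and $\kappa^{1/4}$. Only oracle calls are counted, and the lower bounds concern the whole black-box class.

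**Keywords.** Equilibrium problem; Bang-bang control; Lipschitz-type condition; Oracle complexity; Wills functional.

## 1. INTRODUCTION

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [1] is to

$$\text{find } p\in C \text{ such that } f(p,y)\ge0,\quad\forall y\in C. \tag{EP}$$

It becomes a variational inequality when $f(x,y)=\langle Ax,y-x\rangle$. If $A$ is the gradient of a convex function $J$, it becomes the problem of minimizing $J$ on $C$.

Extragradient methods for (EP) are usually analyzed under the Lipschitz-type condition of Mastroeni [2]; see Quoc, Muu and Nguyen [3]. Tan, Cho and Yao [4] sought to accelerate these methods by inertial terms and non-monotonic step sizes. They proved an $R$-linear rate when the Lipschitz-type condition and strong pseudomonotonicity hold in the same Hilbert norm [4, Theorem 3.4]. They also reported large numerical gains on two bang-bang control problems [4, Section 5.2].

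Their rate theorem does not cover those problems in $L^2$. Reverse the optimal control $p$ on an interval of length $h$ next to a switching time. The resulting control $u$ has $\|u-p\|_{L^2}^2=4h$, while $-f(u,p)=O(h^2)$. Two other norms are the natural ones. Growth holds in $L^1$. The Lipschitz-type condition holds in the much weaker norm of $H^{-1}$, because the state equation integrates the control. We ask how far any method can be accelerated under these two conditions.

Several upper bounds are available for convex bang-bang problems. Preininger and Vuong [5] obtained sublinear rates for gradient projection. Under a first-order growth condition of order $q$, conditional gradient methods converge linearly if $q=2$ and sublinearly if $q>2$; see Dunn [6] and Kunisch and Walter [7]. Chen and Xu [8] studied accelerated versions, with a local analysis that uses Lipschitz continuity of the linear minimization oracle. One can also run the optimal Hilbert space methods [9, 10] in the weak norm, with restarts when growth holds.

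We show that the Hilbert space exponents are not optimal here, and we find the optimal ones. Let $L$ be the Lipschitz-type or smoothness constant in $H^{-s}$ over a $d$-dimensional cube, where $s>d/2$. Let $\sigma$ be the $L^1$ growth constant, and put $\kappa=L/\sigma$ and $\alpha=1+2s/d$. The table counts calls made by deterministic methods, for large $\kappa$ and small $\eta/L$ and $\varepsilon$.

| Problem and target | Hilbert space order | Exact order | Case $s=d=1$ |
|---|---|---|---|
| Monotone (EP), gap $\eta$ | $L/\eta$ | $(L/\eta)^{1/\alpha}$ | $(L/\eta)^{1/3}$ |
| Convex cost, error $\eta$ | $(L/\eta)^{1/2}$ | $(L/\eta)^{1/(\alpha+1)}$ | $(L/\eta)^{1/4}$ |
| (EP), quadratic growth, $L^1$ error $\varepsilon$ | $\kappa\log\frac1\varepsilon$ | $\kappa^{1/\alpha}\log\frac1\varepsilon$ | $\kappa^{1/3}\log\frac1\varepsilon$ |
| Convex cost, quadratic growth, $L^1$ error $\varepsilon$ | $\kappa^{1/2}\log\frac1\varepsilon$ | $\kappa^{1/(\alpha+1)}\log\frac1\varepsilon$ | $\kappa^{1/4}\log\frac1\varepsilon$ |

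The first two rows allow singular arcs. The third needs no monotonicity beyond the growth inequality. For growth of order $q>2$, the last two exact orders become $(\kappa\varepsilon^{2-q})^{1/\alpha}$ and $(\kappa\varepsilon^{2-q})^{1/(\alpha+1)}$. No bound involves a mesh size, and no logarithmic gap remains.

The work closest in method is that of Loginov et al. [11], on finite-dimensional problems whose feasible set and regularity are measured in different norms. They use deep cuts, including cuts produced by an extragradient step. For Lipschitz monotone operators they obtain the rate $n^{-2}$, up to logarithms of $n$ and of the dimension. Our reductions to deep cuts follow this idea and the level methods of [12, 13]. For unconstrained linear equations, gains from compactness are classical [14].

The main new step is a sharp bound on the number of deep cuts. We query the barycenter of the density that defines the Wills functional [15] and show that each deep cut reduces this functional by a fixed factor. The functional is multiplicative over wavelet levels, so the costs of the different scales add. Intrinsic volumes and centroids of enlarged bodies were used earlier in contextual search [16, 17], and Mourtada [18] studied the logarithm of the Wills functional as a measure of complexity.

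Our lower bounds start from the nested cubes of Nemirovsky and Yudin [19] and from smoothed maxima as in [20]. We add a tie-breaking rule that treats monotone operators and gradients together and keeps the Lipschitz constant uniform over all scales.

Section 2 collects the tools. Section 3 gives the two algorithms and the matching lower bounds. Section 4 applies them to control problems, and Section 5 concludes.

## 2. PRELIMINARIES

Fix $d\ge1$, $s>d/2$, and $q\ge2$, and set

$$\Omega=(0,1)^d,\qquad \mathscr H=L^2(\Omega),\qquad C=\{u\in\mathscr H:|u|\le1\text{ a.e.}\},\qquad \alpha=1+\frac{2s}d>2 .$$

We write $\langle\cdot,\cdot\rangle$ for the $L^2$ or Euclidean inner product and $\|\cdot\|_1$ for the $L^1$ norm. The symbol $\|v\|_*$ denotes the $H^{-s}(\mathbb R^d)$ norm of the zero extension of $v$. It comes from an inner product, and $\|v\|_*\le\|v\|_{L^2}$. Norms of finite vectors are written $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$. Constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d,s,q$.

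**Definition 2.1.** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. Its gap function is $\operatorname{Gap}(u)=\sup_{z\in C}f(z,u)$.

**Definition 2.2.** A *call* at $x$ returns the function $f(x,\cdot)$ in an equilibrium problem. For a variational inequality, this is one evaluation of $Ax$. In a minimization problem, a call returns $J(x)$ and $\nabla J(x)$. A *method* chooses its calls and its output in $C$ as arbitrary deterministic functions of the previous answers. It may know the parameters of the problem class.

**Definition 2.3.** For a nonempty compact convex set $K\subset\mathbb R^m$, put

$$\mathcal W(K)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(y,K)^2/2}\,dy .$$

Let $b(K)$ be the mean of the probability density proportional to the integrand.

Up to scaling, $\mathcal W$ is the Wills functional [15]. The formula shows that $\mathcal W$ is translation invariant and increasing under inclusion, that $\mathcal W\ge1$, and that $\mathcal W(K_1\times K_2)=\mathcal W(K_1)\mathcal W(K_2)$.

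**Lemma 2.1** (Grünbaum's inequality; see [21]). *Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.*

**Lemma 2.2** ([22]). *There is an orthonormal basis $\{e_{jk}\}_{j\ge0}$ of $L^2(\mathbb R^d)$, consisting of compactly supported wavelets with the scaling functions included at level $0$, such that:*

1. *the number $m_j$ of functions of level $j$ whose support meets $\Omega$ satisfies $m_j\lesssim2^{jd}$;*
2. *$\sum_k|e_{jk}(t)|\lesssim2^{jd/2}$ for all $t$;*
3. *$\|v\|_*^2\asymp\sum_{j,k}2^{-2js}\langle v,e_{jk}\rangle^2$ for $v\in\mathscr H$.*

**Lemma 2.3** ([23]). *Let $h_1,\dots,h_n$ be real-valued, convex, and lower semicontinuous on a nonempty closed convex set $D\subseteq C$. Then there is a probability vector $\lambda$ with $\min_D\sum_k\lambda_kh_k=\min_D\max_kh_k$.*

The next fact is the standard source of $L^1$ growth in bang-bang control; compare [5, 7].

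**Lemma 2.4.** *Let $g\in\mathscr H$ and $\mu>0$ satisfy $\operatorname{meas}\{|g|\le\mu t^{q-1}\}\le t$ for all $t>0$, and let $p=-\operatorname{sgn}g$. Then*

$$\langle g,u-p\rangle\ge2\cdot4^{-q}\mu\|u-p\|_1^q,\quad\forall u\in C.$$

*Proof.* Suppose $u\ne p$ and take $t=\|u-p\|_1/4$. Since $|u-p|\le2$, the set in the hypothesis carries at most half of $\|u-p\|_1$. Hence $\langle g,u-p\rangle=\int|g||u-p|\ge\mu t^{q-1}\|u-p\|_1/2$. $\square$

## 3. MAIN RESULTS

Let $L,\sigma>0$ and $\kappa=L/\sigma$. For equilibrium problems we use the following conditions.

**(A1)** For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

**(A2)** For all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-\tfrac L2\|x-y\|_*^2-\tfrac L2\|y-z\|_*^2.$$

**(A3)** There is $p\in C$ such that $f(y,p)\le-\sigma\|y-p\|_1^q$ for all $y\in C$.

For minimization problems we use the following ones.

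**(B1)** $J:\mathscr H\to\mathbb R$ is convex and Gâteaux differentiable, and for all $x,y\in C$,
$$J(y)\le J(x)+\langle\nabla J(x),y-x\rangle+\tfrac L2\|y-x\|_*^2.$$

**(B2)** There is $p\in C$ such that $J(y)-J(p)\ge\sigma\|y-p\|_1^q$ for all $y\in C$.

For $f(x,y)=\langle Ax,y-x\rangle$ we have $f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle$. Thus (A2) follows from

$$|\langle Ax-Ay,h\rangle|\le L\|x-y\|_*\|h\|_*,\quad\forall x,y\in C,\ h\in\mathscr H. \tag{3.1}$$

When $A=\nabla J$ with $J$ convex, (3.1) also gives (B1). The complexities under growth will be expressed through

$$\mathcal N_\gamma(\kappa,\varepsilon)=\begin{cases}\kappa^{1/\gamma}\log(1/\varepsilon),&q=2,\\ (\kappa\varepsilon^{2-q})^{1/\gamma},&q>2.\end{cases}$$

### 3.1. Centers and deep cuts

**Lemma 3.1.** *Let $K'\subseteq K\subset\mathbb R^m$ be nonempty compact convex sets. Then $b(K)\in K$. If $\operatorname{dist}(b(K),K')\ge3$, then $\mathcal W(K')\le\frac{24}{25}\mathcal W(K)$.*

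*Proof.* The function $U=\frac12\operatorname{dist}(\cdot,K)^2$ is convex. Its gradient $\nabla U(y)=y-P_Ky$ is $1$-Lipschitz, where $P_K$ is the metric projection. Let $Y$ have density proportional to $e^{-U}$, and write $b=b(K)$. Integration by parts gives, for every unit vector $v$,

$$\mathbb E\nabla U(Y)=0,\qquad \mathbb E\langle v,\nabla U(Y)\rangle^2=\mathbb E\,\partial_v^2U(Y)\le1 .$$

The first identity yields $b=\mathbb EP_KY\in K$.

Choose a unit vector $v$ with $\langle v,z-b\rangle\le-3$ for all $z\in K'$. By Lemma 2.1 and Chebyshev's inequality, the event

$$\langle v,Y-b\rangle\ge0\quad\text{and}\quad\langle v,Y-P_KY\rangle\le2$$

has probability at least $1/e-1/4$. On this event $\langle v,P_KY-b\rangle\ge-2$, so $\operatorname{dist}(P_KY,K')\ge1$.

Since $K'\subseteq K$, the projection inequality gives

$$\operatorname{dist}(y,K')^2\ge\operatorname{dist}(y,K)^2+\operatorname{dist}(P_Ky,K')^2.$$

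Consequently,

$$\frac{\mathcal W(K')}{\mathcal W(K)}\le\mathbb E\,e^{-\operatorname{dist}(P_KY,K')^2/2}\le1-\Big(\frac1e-\frac14\Big)\big(1-e^{-1/2}\big)<\frac{24}{25}.\qquad\square$$

**Lemma 3.2.** *For each $\vartheta\in(0,1)$ there is $c_\vartheta$ such that, for all $m\ge1$ and $\rho>0$, the set $K=\{x\in\mathbb R^m:|x|_1\le\rho\}$ satisfies $\log\mathcal W(K)\le c_\vartheta\rho^\vartheta m^{1-\vartheta}$.*

*Proof.* For $\lambda>0$, let $h(t)=\min_{x\in\mathbb R}\{\frac12(t-x)^2+\lambda|x|\}$. It equals $t^2/2$ for $|t|\le\lambda$ and $\lambda|t|-\lambda^2/2$ otherwise. Hence

$$\tfrac12\operatorname{dist}(y,K)^2\ge\sum_ih(y_i)-\lambda\rho,\qquad (2\pi)^{-1/2}\int_{\mathbb R}e^{-h}\le1+\lambda^{-1}e^{-\lambda^2/2}.$$

It follows that $\log\mathcal W(K)\le\lambda\rho+m\log(1+\lambda^{-1}e^{-\lambda^2/2})$. On $(0,\infty)$, the last logarithm is at most a constant depending on $\vartheta$ times $\lambda^{-\vartheta/(1-\vartheta)}$. Take $\lambda=(m/\rho)^{1-\vartheta}$. $\square$

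We now pass to sets of controls. Define $T_jv=c_02^{-js}(\langle v,e_{jk}\rangle)_k\in\mathbb R^{m_j}$. By Lemma 2.2, the constant $c_0$ can be fixed so that

$$\|v\|_*^2\le\sum_j|T_jv|^2,\qquad |T_jv|\le|T_jv|_1\lesssim2^{-j(s-d/2)}\|v\|_1 . \tag{3.2}$$

Given $r,\delta>0$, let $j_0$ be the least nonnegative integer such that $\sum_{j>j_0}|T_jv|\le\delta$ whenever $\|v\|_1\le2r$. It exists because $s>d/2$. With $T=\delta^{-1}(T_0,\dots,T_{j_0})$, we have

$$\|v\|_*\le\delta(|Tv|+1)\quad\text{whenever }\|v\|_1\le2r. \tag{3.3}$$

**Definition 3.1.** Let $D\subseteq C$ be nonempty, closed, convex, and contained in an $L^1$ ball of radius $r$. A point $x\in D$ is an *$(r,\delta)$-center* of $D$ if $|Tx-b(TD)|\le1$. A nonempty closed convex set $D'\subseteq D$ is a *deep cut* at $x$ if $\|z-x\|_*\ge5\delta$ for all $z\in D'$.

The set $D$ is weakly compact, so $TD$ is compact and convex. Centers therefore exist by Lemma 3.1.

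**Lemma 3.3.** *Let $D_1\supseteq\dots\supseteq D_{n+1}$ be nonempty closed convex subsets of $C$, contained in an $L^1$ ball of radius $r$. Let $x_k$ be an $(r,\delta)$-center of $D_k$. The number of indices $k\le n$ for which $D_{k+1}$ is a deep cut at $x_k$ is $\lesssim(r/\delta)^{2/\alpha}$.*

*Proof.* At a deep cut, (3.3) gives $|T(z-x_k)|\ge4$ for $z\in D_{k+1}$. Hence $\operatorname{dist}(b(TD_k),TD_{k+1})\ge3$. By Lemma 3.1 and $\mathcal W\ge1$, there are at most $25\log\mathcal W(TD_1)$ deep cuts.

Put $R=r/\delta$ and $\vartheta_0=2/\alpha\in(0,1)$. By (3.2), a translate of $TD_1$ lies in a product of $\ell^1$ balls. The $j$th ball has dimension $\lesssim2^{jd}$ and radius $\lesssim R2^{-j(s-d/2)}$. By Lemma 3.2, its contribution to $\log\mathcal W$ is at most a constant depending on $d,s,\vartheta$ times

$$R^\vartheta2^{jd(1-\vartheta/\vartheta_0)}=R^{\vartheta_0}\big(2^{jd}/R^{\vartheta_0}\big)^{1-\vartheta/\vartheta_0}.$$

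Use $\vartheta=\vartheta_0/2$ when $2^{jd}\le R^{\vartheta_0}$, and $\vartheta=(1+\vartheta_0)/2$ otherwise. Both sums over $j$ are geometric and are $\lesssim R^{\vartheta_0}$. $\square$

### 3.2. Algorithm 3.1 and its complexity analysis

The first algorithm keeps the proximal step of the extragradient method and replaces the second step by a cut.

---

**Algorithm 3.1**

**Initialization:** Take $\eta>0$ and a nonempty closed convex set $D_1\subseteq C$ contained in an $L^1$ ball of radius $r$. Set $\delta=\frac15\sqrt{2\eta/L}$ and $n=1$.

**Step 1.** Choose an $(r,\delta)$-center $x_n$ of $D_n$.

**Step 2.** Compute
$$y_n=\arg\min_{y\in C}\Big\{f(x_n,y)+\frac L2\|y-x_n\|_*^2\Big\}.$$

**Step 3.** Set $D_{n+1}=\{z\in D_n:f(y_n,z)\le-\eta\}$. If $D_{n+1}\ne\emptyset$, increase $n$ by one and return to Step 1.

**Step 4.** Choose a probability vector $\lambda$ such that
$$\sum_{k=1}^n\lambda_kf(y_k,z)\ge-\eta,\quad\forall z\in D_1, \tag{3.4}$$
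and output $\bar y=\sum_k\lambda_ky_k$.

---

**Lemma 3.4.** *Under (A1) and (A2), Algorithm 3.1 is well defined and makes $\lesssim1+(Lr^2/\eta)^{1/\alpha}$ calls.*

*Proof.* The minimizer in Step 2 exists by weak compactness. Strong convexity in $\|\cdot\|_*$ gives, for $z\in C$,

$$f(x_n,z)-f(x_n,y_n)\ge\frac L2\big(\|y_n-x_n\|_*^2+\|z-y_n\|_*^2-\|z-x_n\|_*^2\big).$$

Combining this with (A2), we obtain

$$f(y_n,z)\ge-\frac L2\|z-x_n\|_*^2,\quad\forall z\in C. \tag{3.5}$$

Thus every nonempty $D_{n+1}$ is a deep cut at $x_n$. Each iteration makes two calls, so Lemma 3.3 gives the bound. When $D_{n+1}$ is empty, $\max_{k\le n}f(y_k,z)>-\eta$ on $D_1$. Lemma 2.3 then supplies the weights in (3.4). $\square$

**Theorem 3.1.** *Assume (A1) and (A2).*

(i) *If $f$ is monotone and $0<\eta\le L$, Algorithm 3.1 finds $u\in C$ with $\operatorname{Gap}(u)\le\eta$ in $\lesssim(L/\eta)^{1/\alpha}$ calls.*

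(ii) *If (A3) holds, then $p$ is the unique solution of (EP). For $\kappa\ge1$ and $0<\varepsilon\le1/2$, restarting Algorithm 3.1 finds $u\in C$ with $\|u-p\|_1\le\varepsilon$ in $\lesssim\mathcal N_\alpha(\kappa,\varepsilon)$ calls.*

*Proof.* (i) Take $D_1=C$ and $r=2$. Convexity, monotonicity, and (3.4) give, for every $z\in C$,

$$f(z,\bar y)\le\sum_k\lambda_kf(z,y_k)\le-\sum_k\lambda_kf(y_k,z)\le\eta .$$

(ii) The derivation of (3.5) applies to any point of $C$ in place of $x_n$. Apply it to $p$, and call the proximal point $y$. Taking $z=p$ gives $f(y,p)\ge0$, so $y=p$ by (A3). Thus $f(p,z)\ge-\frac L2\|z-p\|_*^2$ on $C$. Replace $z$ by $p+t(z-p)$, use convexity, and let $t\downarrow0$. This shows that $p$ solves (EP). Any solution $y$ has $f(y,p)\ge0$ and hence equals $p$.

Take $u^0\in C$ and $r_j=2^{1-j}$, so that $\|u^0-p\|_1\le r_0$. Given $u^j$ with $\|u^j-p\|_1\le r_j$, run the algorithm with

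$$D_1=\{z\in C:\|z-u^j\|_1\le r_j\},\qquad r=r_j,\qquad\eta=\sigma r_{j+1}^q,$$

and call its output $u^{j+1}$. Since $p\in D_1$,

$$\sigma\|u^{j+1}-p\|_1^q\le\sigma\sum_k\lambda_k\|y_k-p\|_1^q\le-\sum_k\lambda_kf(y_k,p)\le\sigma r_{j+1}^q .$$

This run makes $\lesssim(\kappa r_j^{2-q})^{1/\alpha}$ calls. Sum over the indices with $r_j>\varepsilon$. The terms are equal if $q=2$ and increase geometrically if $q>2$. $\square$

### 3.3. Algorithm 3.2 and its complexity analysis

For convex costs, a momentum step of the kind used in [13] raises the exponent from $\alpha$ to $\alpha+1$. Write $J^*=\min_CJ$.

---

**Algorithm 3.2**

**Initialization:** Take $\eta,r,D_1$ as in Algorithm 3.1, and $u_1\in C$. Set $n=1$ and
$$\theta=(1+Lr^2/\eta)^{-1/(\alpha+1)},\qquad\delta=\tfrac15\sqrt{\eta/(L\theta)}.$$

**Step 1.** Choose an $(r,\delta)$-center $x_n$ of $D_n$, and set $w_n=u_n+\theta(x_n-u_n)$.

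**Step 2.** With $\ell_n(z)=J(w_n)+\langle\nabla J(w_n),z-w_n\rangle$, set
$$D_{n+1}=\{z\in D_n:\ell_n(z)\le J(u_n)-\eta\}.$$
If $D_{n+1}=\emptyset$, output $u_n$ and stop.

**Step 3.** Compute $z_n=\arg\min_{z\in D_{n+1}}\|z-x_n\|_*$ and $v_n=u_n+\theta(z_n-u_n)$.

**Step 4.** Set $u_{n+1}=v_n$ if $J(v_n)<J(u_n)$, and $u_{n+1}=u_n$ otherwise. Increase $n$ by one and return to Step 1.

---

**Lemma 3.5.** *Assume (B1). Suppose that $D_1$ contains a minimizer $p$ of $J$ on $C$ and that $J(u_1)\le J^*+2\eta$. Then Algorithm 3.2 outputs a point of cost at most $J^*+\eta$ after $\lesssim(1+Lr^2/\eta)^{1/(\alpha+1)}$ calls.*

*Proof.* We have $\ell_n(u_n)\le J(u_n)$ and $\ell_n(z_n)\le J(u_n)-\eta$. Since $v_n-w_n=\theta(z_n-x_n)$, condition (B1) gives

$$J(v_n)\le J(u_n)-\theta\eta+\frac{L\theta^2}2\|z_n-x_n\|_*^2 .$$

If a nonempty cut is not deep, then $\|z_n-x_n\|_*^2<\eta/(L\theta)$, and the cost falls by at least $\theta\eta/2$. This happens at most $4/\theta$ times. By Lemma 3.3, the number of deep cuts is $\lesssim(\theta Lr^2/\eta)^{1/\alpha}\le1/\theta$. Hence the algorithm stops after $\lesssim1/\theta$ calls.

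If it stops at iteration $n$, then $p$ was removed at some iteration $k\le n$. Therefore

$$J^*\ge\ell_k(p)>J(u_k)-\eta\ge J(u_n)-\eta.\qquad\square$$

**Theorem 3.2.** *Assume (B1). Restarting Algorithm 3.2 achieves the following.*

(i) *For $0<\eta\le L$, it finds $u\in C$ with $J(u)-J^*\le\eta$ in $\lesssim(L/\eta)^{1/(\alpha+1)}$ calls.*

(ii) *If (B2) holds, $\kappa\ge1$, and $0<\varepsilon\le1/2$, it finds $u\in C$ with $J(u)-J^*\le\sigma\varepsilon^q$, and hence $\|u-p\|_1\le\varepsilon$, in $\lesssim\mathcal N_{\alpha+1}(\kappa,\varepsilon)$ calls.*

*Proof.* Take $w\in C$, let $u^0$ minimize $\langle\nabla J(w),\cdot\rangle$ on $C$, and put

$$2\eta_0=J(u^0)-J(w)-\langle\nabla J(w),u^0-w\rangle .$$

Then $J(u^0)-J^*\le2\eta_0\le2L$. If $\eta_0=0$, we are done.

Otherwise let $\eta_j=2^{-j}\eta_0$. Put $r_j=2$ in case (i), and $r_j=\min\{2,(2\eta_j/\sigma)^{1/q}\}$ in case (ii). If $J(u^j)-J^*\le2\eta_j$, then $\{z\in C:\|z-u^j\|_1\le r_j\}$ contains a minimizer. Run Algorithm 3.2 on this set, from $u^j$, with radius $r_j$ and tolerance $\eta_j$. By Lemma 3.5, its output satisfies $J(u^{j+1})-J^*\le2\eta_{j+1}$.

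In case (i), stop when $2\eta_j\le\eta$. Run $j$ costs $\lesssim(L/\eta_j)^{1/(\alpha+1)}$ calls, and these bounds sum geometrically.

In case (ii), stop when $2\eta_j\le\sigma\varepsilon^q$. The runs with $r_j=2$ have $L/\eta_j\le\kappa$, so together they cost $\lesssim\kappa^{1/(\alpha+1)}$. In the remaining runs, $r_j\in(\varepsilon,2)$ decreases geometrically and $Lr_j^2/\eta_j=2\kappa r_j^{2-q}$. Summing their costs proves the claim. $\square$

**Remark 3.1.** Three points about the algorithms should be noted.

(i) *The constant $L$ need not be known.* Once the localization set is empty, the output guarantees do not use $L$. Try $L'=2^i\eta/r^2$ for $i=0,1,\dots$. Abandon Algorithm 3.1 when a nonempty cut is not deep. Abandon Algorithm 3.2 when a nonempty cut is not deep and the cost falls by less than $\theta\eta/2$. Trial $i$ then costs $\lesssim2^{i/\alpha}$ or $\lesssim2^{i/(\alpha+1)}$ calls, respectively. No trial with $L'\ge L$ is abandoned, so the bounds keep their order. The restarts in part (ii) of each theorem do use $\sigma$ and $q$.

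(ii) *The upper bounds hold for more general constraints.* The proofs apply to any known nonempty closed convex subset of the unit ball of $\mathscr H$. They also apply to vector-valued controls, by using the wavelet basis in each component. The constants then depend on the number of components.

(iii) *Centers require no calls, but they are expensive.* Each is an approximate mean of a finite-dimensional log-concave density, whose evaluation is a convex program. We do not analyze the arithmetic cost.

### 3.4. Matching lower bounds

We first construct hard problems in $\mathbb R^N$ and then encode their solutions as positions of switching surfaces.

**Lemma 3.6.** *Let $N,m\ge1$ be integers and $\beta=1/(100N)$. Consider a deterministic procedure that makes at most $Nm$ queries in $\mathbb R^N$ and outputs $\hat\xi$.*

(I) *If a query at $\xi$ returns $G(\xi)$, there are a monotone $140$-Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ and a point $\xi^*$ such that*

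$$G(\xi^*)=-\beta\xi^*,\qquad|\xi^*|_\infty\le2,\qquad|\hat\xi-\xi^*|_1\ge100^{-m}N. \tag{3.6}$$

(II) *If a query returns $\Gamma(\xi)$ and $G(\xi)=\nabla\Gamma(\xi)$, then (3.6) holds for some $\xi^*$ and some convex $\Gamma$ with $140N$-Lipschitz gradient.*

*Proof.* Put $r_j=100^{-j}$. For each phase $j=0,\dots,m$, we will choose a sign vector $\tau^j\in\{\pm1\}^N$ and an ordering of the coordinates. Define

$$o_0=0,\qquad o_{j+1}=o_j-r_j\tau^j,\qquad Q_j(\xi)=\tfrac\beta2|\xi-o_j|^2 .$$

For each coordinate $l$, phase $j$ has one *sign piece* and two *wall pieces*, given respectively by

$$Q_j(\xi)+\tfrac12r_j^2+r_j\tau^j_l(\xi-o_j)_l,\qquad Q_j(\xi)-\tfrac32r_j^2\pm r_j(\xi-o_j)_l .$$

Phase $m+1$ consists of the single *terminal piece* $Q_{m+1}$. Write all pieces as $\phi_k(\xi)=\frac\beta2|\xi|^2+\langle a_k,\xi\rangle+b_k$, and let $j(k)$ be the phase of piece $k$.

Let $\Delta$ be the simplex of probability vectors $g$ indexed by the pieces. A wall or terminal piece receives the penalty $\pi_k(g)=r_{j(k)}^2g_k/10$. The $i$th sign piece of phase $j$, in the chosen ordering, receives

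$$\pi_{j,i}(g)=\frac{r_j^2}{10}\sum_{i'\le i}g_{j,i'}\quad\text{in case (I)},\qquad \pi_{j,i}(g)=\frac{r_j^2}{10N}(i-1+g_{j,i})\quad\text{in case (II)}.$$

All penalties of phase $j$ lie in $[0,r_j^2/10]$. In both cases,

$$i'>i\ \text{ and }\ g_{j,i'}>0\quad\Longrightarrow\quad\pi_{j,i'}(g)>\pi_{j,i}(g). \tag{3.7}$$

Put $\nu=1$ in case (I) and $\nu=N$ in case (II). Using $\sum_ih_i\sum_{i'\le i}h_{i'}\ge\frac12\sum_ih_i^2$, we get, for $h=g-g'$,

$$\langle\pi(g)-\pi(g'),h\rangle\ge\frac{S(h)}{20\nu},\qquad S(h):=\sum_kr_{j(k)}^2h_k^2 .$$

Thus $\pi$ is strongly monotone. For each $\xi$ there is therefore a unique $g=g(\xi)\in\Delta$ with

$$\langle\phi(\xi)-\pi(g),g'-g\rangle\le0,\quad\forall g'\in\Delta. \tag{3.8}$$

Call $k$ *active* at $\xi$ if it maximizes $v_k=\phi_k(\xi)-\pi_k(g(\xi))$. Condition (3.8) says that $g(\xi)$ is supported on active pieces.

Define $G(\xi)=\sum_kg_k(\xi)a_k$. Add (3.8) at two points and put $h=g(\xi)-g(\xi')$. Since $\sum_kh_k=0$, we find

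$$\langle G(\xi)-G(\xi'),\xi-\xi'\rangle\ge\frac{S(h)}{20\nu}. \tag{3.9}$$

Hence $G$ is monotone and $g(\cdot)$ is continuous.

In case (II), $\pi$ is the gradient of a separable strongly convex quadratic $\Pi$ with $\Pi(0)=0$. Then $G$ is the gradient of the convex function

$$\Gamma(\xi)=\max_{g\in\Delta}\Big\{\sum_kg_k(\langle a_k,\xi\rangle+b_k)-\Pi(g)\Big\}.$$

**Claim 1.** Let $j\le m$ and $M_j=|\xi-o_j|_\infty$.

(a) If $M_j\ge2r_j$, or if $\tau_l^j(\xi-o_j)_l\ge0$ for some $l$, no piece of a later phase is active.

(b) If $M_{j+1}\le r_j/4$, no piece of phase $j$ is active.

Let $k$ belong to a phase $j'>j$. Since $|o_{j'}-o_j|_\infty\le2r_j$ and $r_{j'}\le r_j/100$, we have

$$|v_k-Q_{j'}|\le\frac{r_j}{100}(M_j+3r_j),\qquad|Q_{j'}-Q_j|\le\frac{r_j}{100}(2M_j+2r_j).$$

It follows that

$$|v_k-Q_j|\le E:=r_j(M_j+r_j)/20. \tag{3.10}$$

If $M_j\ge2r_j$, some wall piece of phase $j$ has $v-Q_j\ge r_j(M_j-1.6r_j)>E$. If $M_j<2r_j$ and $\tau^j_l(\xi-o_j)_l\ge0$, the corresponding sign piece has $v-Q_j\ge0.4r_j^2>E$. This proves (a).

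Under the hypothesis of (b), $M_j\le5r_j/4$ and every piece of phase $j$ has $v-Q_j\le-r_j^2/4<-E$. By (3.10), the terminal piece has a larger value. This proves (b).

**Claim 2.** The map $G$ is $140\nu$-Lipschitz, and $\xi^*=o_{m+1}$ satisfies $G(\xi^*)=-\beta\xi^*$ and $|\xi^*|_\infty\le2$.

If a piece of phase $j'\ge j+2$ is active, Claim 1(a) gives $M_{j+1}<2r_{j+1}<r_j/4$. By Claim 1(b), phase $j$ is then inactive. So the active pieces at any point lie in two consecutive phases $j,j+1$. By continuity, the same two phases contain all active pieces in a neighborhood of that point.

Take $\xi,\xi'$ in this neighborhood. Apart from the term $-\beta o_{j(k)}$, each $a_k$ is zero or $\pm r_{j(k)}$ times a coordinate vector. Each coordinate occurs in at most six pieces of the two phases. Since $\sum_kh_k=0$,

$$|G(\xi)-G(\xi')|\le\sqrt{6S(h)}+\beta\Big|\sum_{j(k)=j}h_k\Big|\,|o_j-o_{j+1}|\le\Big(\sqrt6+\frac{\sqrt3}{100}\Big)\sqrt{S(h)}\le\sqrt{7S(h)} .$$

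With (3.9), this gives the Lipschitz constant $140\nu$ locally, and hence on all of $\mathbb R^N$.

At $\xi^*$ we have $M_{j+1}\le2r_{j+1}$ for every $j\le m$. By Claim 1(b), only the terminal piece is active, so $G(\xi^*)=-\beta\xi^*$. Finally, $|\xi^*|_\infty\le\sum_jr_j\le2$.

**Claim 3.** The signs and orderings can be chosen so that the last inequality in (3.6) holds.

Add dummy queries if necessary, and index the queries in order by $(j,i)$, with $0\le j<m$ and $1\le i\le N$. Suppose that query $(j,i)$ is made at $\xi$. Among the coordinates not yet used in phase $j$, choose $l$ maximizing $|(\xi-o_j)_l|$. Put it in position $i$, and choose its sign so that $\tau^j_l(\xi-o_j)_l\ge0$.

Answer the query by the construction above, using only the pieces already determined. These are the earlier phases, the walls of phase $j$, and its first $i$ sign pieces.

This answer is correct for every completion of the construction. Indeed, Claim 1(a) excludes all later phases. For $i'>i$ we have $\phi_{j,i'}(\xi)\le\phi_{j,i}(\xi)$, so (3.7) forces $g_{j,i'}(\xi)=0$. Thus $g(\xi)$ is supported on the determined pieces and solves (3.8) for those pieces alone. By uniqueness, both constructions give the same $G(\xi)$ and, in case (II), the same $\Gamma(\xi)$.

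Once $\hat\xi$ is output, choose $\tau^m$ with $\tau_l^m(\hat\xi-o_m)_l\ge0$ for all $l$, and take any ordering. Then $|\hat\xi_l-\xi_l^*|\ge r_m$ for every $l$. $\square$

**Theorem 3.3.** *Consider either monotone variational inequalities satisfying (A1) and (A2), with $\gamma=\alpha$, or minimization problems satisfying (B1), with $\gamma=\alpha+1$.*

(i) *For every $L>0$, $n\ge1$, and every deterministic method with at most $n$ calls, there is an instance on which the gap, respectively the cost error, of the output is $\gtrsim Ln^{-\gamma}$.*

(ii) *There are $\kappa_0,\varepsilon_0>0$, depending only on $d,s,q$, with the following property. Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a deterministic method with at most $n$ calls achieves $\|u-p\|_1\le\varepsilon$ on every instance that also satisfies (A3), respectively (B2). Then $n\gtrsim\mathcal N_\gamma(\kappa,\varepsilon)$.*

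*Proof.* Fix integers $k,m\ge1$ and numbers $\Lambda>0$ and $0<\rho\le1/16$. Divide $\Omega$ into $N=k^d$ equal cubes $\Omega_i$ with centers $t^i$. On $\Omega_i$, let $\zeta(t)=\pm k(t_1-t_1^i)$. The signs alternate in the first coordinate, so that $\zeta$ is continuous.

Fix an even function $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Put

$$\psi_i(t)=\prod_{l=1}^d\chi(k(t_l-t^i_l)),\qquad\chi_0=\Big(\int\chi^2\Big)^{d-1},\qquad\omega=\zeta\max\Big\{1,\Big(\frac{|\zeta|}{4\rho}\Big)^{q-2}\Big\}.$$

Define an affine map $\Xi:\mathscr H\to\mathbb R^N$ and an operator $A$ by

$$(\Xi u)_i=\frac N{2\rho\chi_0}\langle\psi_i,u+\operatorname{sgn}\zeta\rangle,\qquad Au=\Lambda\Big(\omega+\frac\rho\beta\sum_iG_i(\Xi u)\psi_i\Big). \tag{3.11}$$

Here $G$ comes from Lemma 3.6, case (I) for variational inequalities and case (II) for minimization. In case (II), $A$ is the gradient of the convex function

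$$J(u)=\Lambda\langle\omega,u\rangle+200\chi_0\Lambda\rho^2\,\Gamma(\Xi u). \tag{3.12}$$

A call at $u$ can be answered by one query at $\Xi u$. A method with at most $Nm$ calls and output $\hat u$ therefore defines a procedure with output $\hat\xi=\Xi\hat u$. Choose $G$ and $\xi^*$ against this procedure.

**Claim 1.** The operator $A$ is monotone and satisfies (3.1) with a constant $\lesssim\Lambda N^\gamma$.

Let $\Xi_0$ be the linear part of $\Xi$. Then

$$\langle Au-Av,h\rangle=200\chi_0\Lambda\rho^2\langle G(\Xi u)-G(\Xi v),\Xi_0h\rangle,$$

which proves monotonicity.

The $\psi_i$ have disjoint supports. Thus $\|\sum_ic_i\psi_i\|_{H^l}\lesssim k^lN^{-1/2}|c|$ for $l=0$ and $l=\lceil s\rceil$. Interpolation gives $\|\sum_ic_i\psi_i\|_{H^s}\lesssim N^{\alpha/2-1}|c|$. By duality, $|\Xi_0h|\lesssim\rho^{-1}N^{\alpha/2}\|h\|_*$. The Lipschitz constants $140$ and $140N$ of $G$ now give the claim.

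**Claim 2.** There is a bang-bang control $p$ with $\Xi p=\xi^*$ and

$$\langle Ap,u-p\rangle\gtrsim\Lambda\rho^{2-q}\|u-p\|_1^q,\quad\forall u\in C. \tag{3.13}$$

On $\Omega_i$, put

$$\zeta^*=\rho\xi_i^*\prod_{l=2}^d\chi(k(t_l-t^i_l)),\qquad p=-\operatorname{sgn}(\zeta-\zeta^*).$$

Then $|\zeta^*|\le2\rho$, and $\zeta^*$ does not depend on $t_1$ within a cube. The function $p+\operatorname{sgn}\zeta$ equals $2\operatorname{sgn}\zeta^*$ where $\zeta$ lies between $0$ and $\zeta^*$, and it vanishes almost everywhere else. On that region $\chi(\zeta)=1$. Integrating first in $t_1$ gives $\langle\psi_i,p+\operatorname{sgn}\zeta\rangle=2\rho\chi_0\xi_i^*/N$. Hence $\Xi p=\xi^*$, and (3.6) yields

$$Ap=\Lambda\big(\omega-\zeta^*\chi(\zeta)\big).$$

Where $|\zeta|\le4\rho$, this equals $\Lambda(\zeta-\zeta^*)$, and $|\zeta-\zeta^*|\le6\rho$. Where $|\zeta|>4\rho$, it has the sign of $\zeta-\zeta^*$ and modulus at least $\Lambda|\omega|/2$, and $|\zeta-\zeta^*|\le\frac32|\zeta|$. In both regions,

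$$p=-\operatorname{sgn}Ap,\qquad|Ap|\ge\frac\Lambda3(6\rho)^{2-q}|\zeta-\zeta^*|^{q-1}.$$

Also, $\operatorname{meas}\{|\zeta-\zeta^*|\le t/2\}\le t$ for all $t>0$. Lemma 2.4 applies with $\mu\asymp\Lambda\rho^{2-q}$ and proves (3.13).

By monotonicity or convexity, (3.13) gives (A3) or (B2) with the same constant. Moreover, (3.6) gives

$$\|\hat u-p\|_1\ge\sum_i|\langle\psi_i,\hat u-p\rangle|=\frac{2\rho\chi_0}N|\hat\xi-\xi^*|_1\ge2\rho\chi_0100^{-m}. \tag{3.14}$$

It remains to choose the parameters.

For (i), use the construction with $q=2$, $m=1$, $\rho=1/16$, and $n\le N\le2^dn$. Take $\Lambda\asymp LN^{-\gamma}$ small enough for (3.1). By (3.13) and (3.14), $\langle Ap,\hat u-p\rangle\gtrsim Ln^{-\gamma}$. In case (II), this bounds $J(\hat u)-J^*$ from below. In case (I), the point $z=(\hat u+p)/2$ gives

$$\operatorname{Gap}(\hat u)\ge\langle Az,\hat u-z\rangle=\langle Az,z-p\rangle\ge\tfrac12\langle Ap,\hat u-p\rangle .$$

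For (ii), choose $\rho$ and $m$ as follows.

- If $q=2$, take $\rho=1/16$ and the largest $m$ with $2\rho\chi_0100^{-m}>\varepsilon$. For small $\varepsilon_0$ we have $m\ge1$ and $m\gtrsim\log(1/\varepsilon)$.
- If $q>2$, take $m=1$ and $\rho=100\varepsilon/\chi_0$. For small $\varepsilon_0$ we have $\rho\le1/16$.

Next take $\Lambda\asymp\sigma\rho^{q-2}$, so that (3.13) holds with constant $\sigma$. Let $k$ be the largest integer for which the bound in Claim 1 is at most $L$. For large $\kappa_0$ we have $k\ge1$ and $N\gtrsim(\kappa\rho^{2-q})^{1/\gamma}$.

By (3.14), every method with at most $Nm$ calls has error greater than $\varepsilon$ on some admissible instance. Hence $n>Nm\gtrsim\mathcal N_\gamma(\kappa,\varepsilon)$. $\square$

## 4. APPLICATION TO OPTIMAL CONTROL PROBLEMS

Consider the linear system

$$\dot x(t)=Q(t)x(t)+W(t)u(t),\quad0\le t\le1,\qquad x(0)=x_0\in\mathbb R^k,\qquad u\in C, \tag{4.1}$$

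where $Q$ is continuous and $W$ is Lipschitz. Let $x_u$ be its solution and put $Xu=(x_u,x_u(1))\in Z:=L^2(0,1;\mathbb R^k)\times\mathbb R^k$. Let $X_0$ be the linear part of $X$.

For $(g,e)\in Z$, solve $-\dot\lambda=Q^{\mathsf T}\lambda+g$ with $\lambda(1)=e$. Integration by parts gives $X_0^*(g,e)=W^{\mathsf T}\lambda$. This function extends to $H^1(\mathbb R)$ with norm at most $M\|(g,e)\|_Z$, where $M$ depends only on the system. By duality,

$$\|X_0h\|_Z\le M\|h\|_*\qquad(s=d=1). \tag{4.2}$$

**Corollary 4.1.** *Let $F:Z\to Z$ be monotone and $L_0$-Lipschitz, let $c\in\mathscr H$, and put $Au=X_0^*F(Xu)+c$ and $L=L_0M^2$. Let $0<\eta\le L$ and $0<\varepsilon\le1/2$.*

1. *The variational inequality for $A$ on $C$ can be solved to gap $\eta$ with $O((L/\eta)^{1/3})$ evaluations of $A$.*
2. *If $F=\nabla\Phi$ with $\Phi$ convex, then $J(u)=\Phi(Xu)+\langle c,u\rangle$ can be minimized to accuracy $\eta$ with $O((L/\eta)^{1/4})$ calls.*
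3. *Suppose that a solution $p$ satisfies $\operatorname{meas}\{|Ap|\le t\}\le Kt$ for all $t>0$, with $K$ known. Then $L^1$ error $\varepsilon$ is reached with $O((1+LK)^{1/3}\log(1/\varepsilon))$ calls in case 1, and with $O((1+LK)^{1/4}\log(1/\varepsilon))$ calls in case 2.*

*Proof.* The operator $A$ is monotone, and (4.2) gives (3.1) with $\alpha=3$. In part 3, $Ap\ne0$ almost everywhere, so $p=-\operatorname{sgn}Ap$. Lemma 2.4 gives quadratic growth with $\sigma=\min\{L,1/(8K)\}$. Apply Theorems 3.1 and 3.2. $\square$

**Remark 4.1.** The scope of this application is as follows.

(i) A call consists of one state solve and one adjoint solve. The algorithms use the dynamics only through these calls.

(ii) The same argument applies to $-\Delta x=u$ on $\Omega$ with zero boundary values, $d\le3$, and $Z=L^2(\Omega)$. The $H^2$ regularity of the adjoint equation [24] gives (4.2) with $s=2$. Under quadratic growth, the factor for convex costs is $\kappa^{1/4}$ when $d=2$ and $\kappa^{3/10}$ when $d=3$.

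(iii) For $d=1$, the hard costs (3.12) are terminal-cost problems of the form considered in [4, Section 5.2]. Take $Q=0$ and $W=(\omega,\psi_1,\dots,\psi_N)^{\mathsf T}$. Their switching functions satisfy the measure condition of Lemma 2.4, so assuming that condition in place of $L^1$ growth does not improve the complexity.

(iv) The state dimension of these hard problems grows with the number of calls or with the condition number. Theorem 3.3 is a statement about the full class. It does not exclude faster methods for a fixed system or for costs with further structure.

## 5. CONCLUSIONS

We determined the deterministic oracle complexity of box-constrained equilibrium and convex minimization problems whose Lipschitz-type or smoothness condition holds in $H^{-s}$, $s>d/2$. The results cover monotone and convex problems without growth, and problems with $L^1$ growth of any order $q\ge2$. The upper and lower bounds agree up to constants for large condition numbers and small errors.

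For the class containing linear control systems, the optimal rates without growth are $n^{-3}$ and $n^{-4}$. Under quadratic growth, the optimal dependence on the condition number is $\kappa^{1/3}$ and $\kappa^{1/4}$. We have not treated randomized lower bounds or the range $s\le d/2$. It also remains open whether iterations as cheap as a projection can attain these rates.
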